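# Transfer Learning in Bandits from Dependent Sources: Matching Problem-Dependent Bounds by Sorting the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Problem-dependent guarantees for bandits with several sources of historical data add up the information in the sources, which requires them to be independent. Yet neighbouring plots share the weather, and databases share records. We ask what the sources are worth when their dependence is unknown and their observations are undated.

Rewards lie in $[0,1]$. The $M$ sources follow unknown adaptive policies, their means lie within known distances of the target means, and they may be coupled in any way within a season. The learner receives one multiset per source and arm. The additive index of KL-UCB-Transfer can then suffer regret $T^{1-1/M-\varepsilon}$.

We show that the right measure of information comes from sorting each multiset, pairing observations of equal rank, and computing the growth of the best portfolio of bets on the result. We prove a regret lower bound in terms of this quantity, valid even when the sources happen to be independent, and give an index policy that matches it. Finally, any number of sources is worth at most about $\frac12\ln(n/I)$ times the best one, where $n$ is the largest sample size and $I$ the largest individual information. The constant $\frac12$ is sharp.

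## 1 Introduction

A bandit learner must collect about $\ln T$ units of evidence against each suboptimal arm. Prevost et al. (2026) show that historical data can supply part of this evidence, even when an unknown adaptive policy collected it in a slightly different environment. A source with $N^i$ samples of law $\nu^i$ and mean discrepancy $L^i$ supplies $N^i\mathcal K_{\inf}(\nu^i,\mu_1-L^i)$ units. With several independent sources, these contributions add.

Their motivating example is a farmer who uses yields recorded on another plot. With several plots, independence is doubtful, since a bad year is bad everywhere. Moreover, their learner receives each source as a multiset, so it cannot tell which observations come from the same year. It therefore cannot estimate the correlation and correct for it.

There are two obvious ways to proceed. Adding the sources is unsafe, and keeping only the best one is safe. We show that the optimal rule lies between the two and has an explicit form.

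**Our contributions.**

1. **Lower bound.** We define the *sorted information* $\mathcal J$. A learner that is robust to dependence cannot extract more than $\mathcal J$ from the sources, even from independent ones (Theorem 2).
2. **Algorithm.** The additive index can have polynomial regret (Proposition 3). We replace it with an index based on a new deviation inequality for dependent, undated samples (Theorem 4).
3. **Regret upper bound.** The new index matches the lower bound, including for random sample sizes (Theorem 5). Its remainder has the same order as that of Prevost et al. (2026).
4. **Many sources.** We determine, with the sharp leading constant, how much a family of sources can improve on its best member (Theorem 7).

**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Sections 4 to 6 give the lower bound, the algorithm and the upper bound. Section 7 studies many sources and Section 8 concludes. Proofs are in the appendices.

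## 2 Related work and context

| Work | Dependence between sources | Observations | Combination rule |
|---|---|---|---|
| Multi-source transfer | None | Multisets | Sum |
| Merging of e-values | Arbitrary | One statistic per source | Best source, up to $\ln M$ |
| Multivariate betting | Within a round | Paired vectors | Portfolio on the true pairing |
| **This paper** | **Within a round** | **Multisets** | **Portfolio on the sorted pairing** |

**Classical bandits.** The problem-dependent lower bound is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). For bounded rewards it is attained by DMED (Honda and Takemura, 2010) and by versions of KL-UCB (Cappé et al., 2013; Garivier et al., 2022).

**Betting and portfolios.** Controlling $\mathcal K_{\inf}$ through the regret of a universal portfolio is an idea of Agrawal et al. (2021) and Orabona and Jun (2024). Ryu and Wornell (2024) treat bounded vectors whose coordinates are observed together.

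**Unknown dependence.** Averaging is essentially the best symmetric way to merge arbitrarily dependent e-values (Vovk and Wang, 2021). For two states and two actions, de Oliveira et al. (2026) prove that using only the best source is optimal under unknown correlation. In both settings, entire data sets may be coupled freely. Our dependence is confined to seasons, which is why one can do better.

The extremality of comonotone sums in convex order is classical (Meilijson and Nádas, 1979), and Lemma 1 is a version of it. The majorants in the proof of Theorem 7 are in the spirit of the convex-order supremum of Kertz and Rösler (1992). Whether dependence can be detected from unpaired samples is the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025).

**Closest related work.** Cheung and Lyu (2024) and Prevost et al. (2025) study one source with a known discrepancy bound. Saber et al. (2020) obtain additive constraints for related users with independent rewards. Prevost et al. (2026) allow adaptive sources and bounded rewards, and prove the additive upper bound for independent sources. Our index and the outline of its analysis follow theirs.

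**Gap with the literature.** To our knowledge, no earlier work determines the regret constant for dependent sources with unknown pairing. The main difficulty is the lower bound, where the confusing instance must have a different dependence structure and still produce the same multisets.

## 3 Problem formulation

### 3.1 Classical setting

There are $K$ arms, with laws $\nu_a$ on $[0,1]$ and means $\mu_a<1$. Arm 1 is the unique optimal arm. We write $N_a(T)$ for the number of pulls of arm $a$ in $T$ rounds, so the regret is $R_T=\sum_a(\mu_1-\mu_a)\mathbb E[N_a(T)]$.

For $m<1$, let $\mathcal K_{\inf}(\nu,m)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean above $m$. By Honda and Takemura (2010),
$$
\mathcal K_{\inf}(\nu,m)=\max_{b\in[0,1]}\int\ln(1+bz_m)\,d\nu,\qquad z_m(x):=\frac{m-x}{1-m}\ge-1 .
$$
We call $z_m(x)$ the *score* of the reward $x$.

### 3.2 Transfer from dependent sources

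Source $i\in\{1,\dots,M\}$ has arm laws $\nu_a^i$ with means $\mu_a^i$. The learner knows constants $L_a^i$ such that $|\mu_a-\mu_a^i|<L_a^i$. An *instance* is a collection of target and source laws satisfying these bounds.

A *source process* runs for a deterministic, unknown number $H$ of seasons. In season $u$, source $i$ either rests ($A_u^i=0$) or pulls an arm $A_u^i$ and records a reward $X_u^i$. These variables are adapted to a common filtration $(\mathcal F_u)$. We assume only that, for every source $i$, arm $a$ and Borel set $B$,
$$
\mathbb P(A_u^i=a,\ X_u^i\in B\mid\mathcal F_{u-1})=\mathbb P(A_u^i=a\mid\mathcal F_{u-1})\,\nu_a^i(B). \tag{1}
$$
Thus each source, taken alone, plays an ordinary bandit game. Within a season, the joint law of the actions and rewards of different sources is unrestricted. This allows common shocks, duplicated records and communication between sources. It also allows a farmer to read the forecast before choosing, with $\nu_a^i$ the law of the yields actually recorded.

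**Prior data.** For each $(i,a)$, the learner receives the multiset of recorded rewards. We denote its counting measure by $\hat\rho_a^i$ and its size by $N_a^i$, and we put $\mathbf N_a=(N_a^i)_i$. Target rewards are independent of the source process. As in Prevost et al. (2026), the source process may depend on $T$.

### 3.3 The sorted information

Let $S$ be a set of sources. For $i\in S$, take a finite measure $\rho_i$ on $[0,1]$ and a threshold $m_i<1$. The decreasing rearrangements of the positive and negative scores are
$$
q_i^\pm(s):=\inf\{y\ge0:\rho_i(\pm z_{m_i}>y)\le s\},\qquad s>0 .
$$
For $b$ in $\Delta_S:=\{b\in\mathbb R_+^S:\sum_ib_i\le1\}$, define
$$
G(b):=\int_0^\infty\Big[\ln\Big(1+\sum_ib_iq_i^+(s)\Big)+\ln\Big(1-\sum_ib_iq_i^-(s)\Big)\Big]ds,
\qquad
\mathcal J(\boldsymbol\rho,\mathbf m):=\max_{b\in\Delta_S}G(b).
$$
The function $G$ is concave, and $\mathcal J$ is positively homogeneous in $\boldsymbol\rho$. We set $\mathcal J=0$ when $S$ is empty.

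For multisets, the integral is a finite sum. Its $k$-th term pairs the $k$-th largest positive scores of all sources, and separately their $k$-th most negative scores. A source that has run out of scores contributes zero.

A *calendar* describes which observations share a season. Formally, it is a finite measure $\Gamma$ on $([0,1]\cup\{\varnothing\})^S$ whose $i$-th marginal equals $\rho_i$ on $[0,1]$. The symbol $\varnothing$ means no observation and has score zero.

**Lemma 1.** *For every calendar $\Gamma$ and every $b\in\Delta_S$,*
$$
\int\ln\Big(1+\sum_ib_iz_{m_i}(x_i)\Big)d\Gamma(x)\ \ge\ G(b).
$$
*For each $h\ge2\max_i\rho_i([0,1])$, there is a calendar of mass $h$, called the sorted calendar, that gives equality for all $b$.*

Betting on one source gives the first inequality below. Placing the sources in disjoint seasons gives the second:
$$
\max_in_i\mathcal K_{\inf}(\nu^i,m_i)\ \le\ \mathcal J\big((n_i\nu^i)_i,\mathbf m\big)\ \le\ \sum_in_i\mathcal K_{\inf}(\nu^i,m_i). \tag{2}
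$$

For a suboptimal arm $a$, the *informative* sources are $\mathcal S_a:=\{i:\mu_a^i+L_a^i<\mu_1\}$. For sample sizes $\mathbf n$, we write
$$
\mathcal J_a(\mathbf n):=\mathcal J\big((n_i\nu_a^i)_{i\in\mathcal S_a},\ (\mu_1-L_a^i)_{i\in\mathcal S_a}\big).
$$

## 4 Lower bound

A policy is *consistent* if $\mathbb E[N_a(T)]=o(T^\alpha)$ for every instance, every sequence of source processes indexed by $T$, every suboptimal arm $a$ and every $\alpha>0$.

The lower bound needs a condition on the true process. If two continuous sources are exact reflections of each other, for example, their multisets reveal the pairing. The following definition excludes such cases.

Call a reward *relevant* if it comes from arm $a$ in a source of $\mathcal S_a$. A sequence of source processes is *regular for arm $a$* if, for every $\varepsilon>0$, there is a finite partition of $[0,1]$ into intervals of length at most $\varepsilon$, not depending on $T$, with the following property. In any season, condition on the earlier seasons, the actions, the non-relevant rewards, and the cells $B_i$ containing the relevant rewards. Then the joint law of the relevant rewards is at most $e^\varepsilon\bigotimes_i\nu_a^i(\cdot\mid B_i)$.

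Regularity holds in each of these cases:

- The sources are independent, with arbitrary adaptive policies.
- The laws $\nu_a^i$ have finite support, with arbitrary dependence. It suffices to choose cells that separate the support points.
- Actions depend only on the past, and each season's potential rewards are drawn from a fixed continuous positive density with respect to the product of their marginals. This follows from uniform continuity.

**Theorem 2.** *Consider a consistent policy, an instance, and a suboptimal arm $a$ with $\mu_a^i+L_a^i\ne\mu_1$ for all $i$. For every sequence of source processes that is regular for $a$,*
$$
\mathbb E[N_a(T)]\ \ge\ \frac{\mathbb E\big[(\ln T-\mathcal J_a(\mathbf N_a))_+\big]}{\mathcal K_{\inf}(\nu_a,\mu_1)}-o(\ln T).
$$

The proof is in Appendix E. In the confusing instance, the sources first sample arm $a$ on a tilted sorted calendar. They then replay their true policies on the samples just drawn. This reproduces the true multisets with probability roughly $e^{-\mathcal J_a}$.

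**The price of not assuming independence.** Theorem 2 applies to sources that are in fact independent. Suppose the sample sizes are deterministic multiples of $\ln T$, and $\mathcal J_a$ is smaller than both $\ln T$ and the sum in (2). Then any policy that attains the additive bound is inconsistent under dependence.

## 5 Algorithm

### 5.1 KL-UCB-Transfer under dependence

Let $\delta_t:=\ln t+\ln\ln t$, and let $\hat\nu_a(t)$ be the empirical law of the target rewards of arm $a$ before round $t$. Consider indices of the form
$$
U_a(t):=\sup\big\{\mu\in[0,1):\ N_a(t-1)\,\mathcal K_{\inf}(\hat\nu_a(t),\mu)+\Phi_a(\mu)\le\delta_t\big\}. \tag{3}
$$
The learner pulls each arm once, and afterwards pulls an arm of largest index. KL-UCB-Transfer uses $\Phi_a(\mu)=\sum_iN_a^i\mathcal K_{\inf}(\hat\rho_a^i/N_a^i,\mu-L_a^i)$.

**Proposition 3.** *For every $M\ge2$ and $\varepsilon>0$, there are a two-armed instance and a sequence of source processes on which KL-UCB-Transfer has regret at least $T^{1-1/M-\varepsilon}$ for all large $T$.*

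### 5.2 KL-UCB-Sort

KL-UCB-Sort uses the index (3) with $\Phi_a=\hat{\mathcal J}_a$, where
$$
\hat{\mathcal J}_a(\mu):=\max_{S\subseteq\{1,\dots,M\}}\Big\{\mathcal J\big((\hat\rho_a^i)_{i\in S},(\mu-L_a^i)_{i\in S}\big)-|S|\ln\Big(1+\sum_{i\in S}N_a^i\Big)\Big\}.
$$
This function is nonnegative and nondecreasing in $\mu$. The maximum over subsets prevents a very large uninformative source from inflating the penalty. Each multiset is sorted once, after which an evaluation consists of $2^M$ concave programs.

**Theorem 4.** *For every source process, and every $\mu<1$ such that $\mu\le\mu_a^i+L_a^i$ for all $i$,*
$$
\mathbb E\big[\exp\hat{\mathcal J}_a(\mu)\big]\le2^M .
$$

## 6 Regret upper bound

**Theorem 5.** *For every instance, every source process and every suboptimal arm $a$, KL-UCB-Sort satisfies*
$$
\mathbb E[N_a(T)]\ \le\ \frac{\mathbb E\big[(\ln T-\mathcal J_a(\mathbf N_a))_+\big]}{\mathcal K_{\inf}(\nu_a,\mu_1)}+O\big((\ln T)^{4/5}(\ln\ln T)^{1/5}\big).
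$$
*The remainder is uniform over source processes. In particular, the policy is consistent.*

No regularity is needed here. Among the discrepancy bounds, the proof uses only $\mu_1\le\mu_1^i+L_1^i$.

**Comparison with the lower bound.** The two bounds contain the same expectation, so the sample sizes need not concentrate.

**Corollary 6.** *If the hypotheses of Theorem 2 hold for all suboptimal arms, then KL-UCB-Sort has regret*
$$
R_T=\sum_{a\ne1}\frac{\mu_1-\mu_a}{\mathcal K_{\inf}(\nu_a,\mu_1)}\,\mathbb E\big[(\ln T-\mathcal J_a(\mathbf N_a))_+\big]+o(\ln T),
$$
*and no consistent policy improves on this by more than $o(\ln T)$.*

**Comparison with the best source.** Take $\mu_1=0.8$, $\mu_a=0.2$ and $L_a^1=L_a^2=0.3$, so both thresholds equal $1/2$. Source 1 has $10n$ samples from Bernoulli$(0.3)$, and source 2 has $n$ samples from $\delta_0$. Then
$$
G(b)=n\big[\ln(1+b_1+b_2)+6\ln(1+b_1)+3\ln(1-b_1)\big],
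$$
which is maximal at $b=(1/3,2/3)$.

| Source 1 alone | Source 2 alone | Sorted information | Sum |
|---|---|---|---|
| $0.823\,n$ | $0.693\,n$ | $1.203\,n$ | $1.516\,n$ |

With $n=\lceil\ln T\rceil$, either source alone leaves a logarithmic number of pulls of arm $a$. KL-UCB-Sort makes $o(\ln T)$ pulls, whatever the dependence.

## 7 The value of many dependent sources

The information in $M$ independent sources can grow linearly with $M$. Under unknown dependence, it is bounded uniformly in $M$.

**Theorem 7.** *Let $\nu^1,\dots,\nu^M$ be laws on $[0,1]$, let $n_i>0$, and let $0<m_i\le\bar m<1$. Put $n=\max_in_i$ and $I=\max_in_i\mathcal K_{\inf}(\nu^i,m_i)$, and assume $I>0$.*

*(i) Whatever the number of sources,*
$$
\mathcal J\big((n_i\nu^i)_i,\mathbf m\big)\le I\Big(\frac12\ln_+\frac nI+4+2\ln\frac1{1-\bar m}\Big).
$$

*(ii) For every $\eta>0$, there are finite families with $m_i=1/2$, $n_i=n$ and $n/I$ arbitrarily large, such that $\mathcal J\ge(\frac12-\eta)\,I\ln(n/I)$.*

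In the bandit problem one can take $\bar m=\mu_1$. The ratio $n/I$ is at most the inverse of the per-sample information of the largest informative source. The factor in (i) is therefore bounded independently of $T$ and $M$.

The sources in (ii) carry their evidence in events whose probabilities range over many scales. Two events of very different probability cannot be strongly correlated, so each scale contributes separately.

## 8 Conclusion

When sources are dependent and undated, the sorted information replaces the sum in the optimal regret constant. It can exceed the information of the best source by an arbitrarily large factor, but that factor is only logarithmic in $n/I$.

Three questions remain. First, our confusing instances may correlate one source's action with another source's reward in the same season. If this is known not to happen, Theorem 5 still holds, but we do not know whether it is tight. Second, Theorem 2 excludes the boundary $\mu_a^i+L_a^i=\mu_1$ and non-regular processes. Third, coarse dates would restrict the possible calendars, and we have not determined their value.

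## Appendix A. Useful lemmas

The first two lemmas are known.

**Lemma 8** (Garivier et al., 2022, Propositions 14 and 16, Lemma 11). *Let $\nu$ be a law on $[0,1]$ with mean $\mu$, and let $\hat\nu_s$ be the empirical law of $s$ i.i.d. draws.*

*(a) If $0<\mu<1$, then $\mathbb P(\mathcal K_{\inf}(\hat\nu_s,\mu)>u)\le e(2s+1)e^{-su}$ for $u>0$.*

*(b) If $\mu<m<1$, there is $\gamma_m>0$ such that $\mathbb P(\mathcal K_{\inf}(\hat\nu_s,m)\le\mathcal K_{\inf}(\nu,m)-y)\le e^{-sy^2/(2\gamma_m)}$ for $0<y<1$.*

*(c) If $0<\varepsilon<m<1$, then $\mathcal K_{\inf}(\nu,m)-\mathcal K_{\inf}(\nu,m-\varepsilon)\le\varepsilon/(1-m)$. This difference is at least $2\varepsilon^2$ when $\mu<m-\varepsilon$.*

**Lemma 9.** *(a) (Cover and Ordentlich, 1996.) Let $W(b)=\prod_{u=1}^n(1+b\cdot Z_u)$ with $Z_u\in[-1,\infty)^S$, and let $\pi_S$ be the uniform law on $\Delta_S$. Then $\max_{\Delta_S}W\le(n+1)^{|S|}\int W\,d\pi_S$.*

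*(b) (Cover and Thomas, 2006, Theorem 16.2.1.) Let $Z$ be a bounded random vector in $[-1,\infty)^S$. Let $b$ maximize $\mathbb E\ln(1+b\cdot Z)$ on $\Delta_S$, and put $W=1+b\cdot Z$. Then $\mathbb E[1/W]\le1$, and $\mathbb E[(1+Z_i)/W]\le1$ for all $i$.*

**Lemma 10.** *Fix $(i,a)$. List the rewards of source $i$ on arm $a$ in time order, followed by fresh independent draws from $\nu_a^i$. The resulting sequence is i.i.d. with law $\nu_a^i$.*

*Proof.* Treat the fresh draws as extra seasons in which source $i$ pulls $a$. On the event that exactly $s-1$ samples precede season $u$, those samples are $\mathcal F_{u-1}$-measurable. Multiply (1) by the indicator of this event and by a bounded function of those samples, take expectations, and sum over $u$. This shows that sample $s$ has law $\nu_a^i$ and is independent of its predecessors. ∎

**Proof of Lemma 1.** Put $Q^\pm=\sum_ib_iq_i^\pm$. To build the sorted calendar, take Lebesgue measure on two copies of $(0,h/2)$. On the first copy, give source $i$ the reward with score $q_i^+(s)$, wherever this score is nonzero. On the second, give it the reward with score $-q_i^-(s)$, wherever this is nonzero. Place the mass $\rho_i(\{m_i\})$ on points not yet assigned, and put $\varnothing$ elsewhere. This calendar gives equality.

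Now let $\Gamma$ be any calendar, and let $V=\sum_ib_iz_{m_i}(x_i)$. For $y\ge0$ and $E=\{\pm V>y\}$, the Hardy–Littlewood inequality, applied to each source, gives
$$
\int(\pm V-y)_+\,d\Gamma=\int_E(\pm V-y)\,d\Gamma\le\int_0^{\Gamma(E)}(Q^\pm-y)\,ds\le\int_0^\infty(Q^\pm-y)_+\,ds .
$$
Also $\int V\,d\Gamma=\int(Q^+-Q^-)\,ds$. The claim follows by integrating the identity
$$
\ln(1+v)=v-\int_0^\infty\frac{(v-y)_+}{(1+y)^2}\,dy-\int_0^1\frac{(-v-y)_+}{(1-y)^2}\,dy,\qquad v\ge-1. \qquad∎
$$

Let $d(\rho,\rho')$ be the supremum of $|\rho(B)-\rho'(B)|$ over the subintervals $B$ of $[0,1]$ that contain $0$ or $1$.

**Lemma 11.** *The function $\mathcal J$ is nondecreasing in each $m_i$. If $0\le m_i\le\bar m<1$ for all $i$, then for $\varepsilon>0$ and $0<\eta<1$,*
$$
\mathcal J(\boldsymbol\rho,\mathbf m-\varepsilon)\ge\mathcal J(\boldsymbol\rho,\mathbf m)-\frac{\varepsilon}{1-\bar m}\sum_i\rho_i([0,1]), \tag{4}
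$$
$$
\mathcal J(\boldsymbol\rho',\mathbf m)\ge(1-\eta)\,\mathcal J(\boldsymbol\rho,\mathbf m)-\frac{1}{\eta(1-\bar m)}\sum_id(\rho_i,\rho_i'). \tag{5}
$$
*In particular, $\mathcal J_a$ is lower semicontinuous.*

*Proof.* Scores are nondecreasing in the threshold, which gives monotonicity.

For (4), put $\theta=(1+\varepsilon/(1-\bar m))^{-1}$, so that $1+z_{m_i-\varepsilon}\ge\theta(1+z_{m_i})$ on $[0,1]$. In a season whose set of active sources is $R$,
$$
1+\sum_{i\in R}b_iz_{m_i-\varepsilon}=\Big(1-\sum_{i\in R}b_i\Big)+\sum_{i\in R}b_i(1+z_{m_i-\varepsilon})\ge\theta\Big(1+\sum_{i\in R}b_iz_{m_i}\Big).
$$
Nonempty seasons have total mass at most $\sum_i\rho_i([0,1])$. Integrate the logarithm over the sorted calendar for $\mathbf m-\varepsilon$, and apply Lemma 1 for $\mathbf m$.

For (5), let $b$ be optimal for $\boldsymbol\rho$. By concavity, $G((1-\eta)b)\ge(1-\eta)\mathcal J(\boldsymbol\rho,\mathbf m)$. At $(1-\eta)b$, all arguments of the logarithms are at least $\eta$. Replacing $\boldsymbol\rho$ by $\boldsymbol\rho'$ therefore changes $G$ by at most $\eta^{-1}$ times
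$$
\sum_{i,\pm}\int|q_i^\pm-q_i'^\pm|\,ds=\sum_{i,\pm}\int_0^\infty\big|\rho_i(\pm z_{m_i}>y)-\rho_i'(\pm z_{m_i}>y)\big|\,dy\le\sum_i\frac{d(\rho_i,\rho_i')}{1-m_i}.
$$
The last step holds because the scores range over an interval of length $1/(1-m_i)$ containing zero. ∎

## Appendix B. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Fix $S$. Put $m_i=\mu-L_a^i$ and $Z_u^i=\mathbf 1(A_u^i=a)\,z_{m_i}(X_u^i)$, and let
$$
W_S(b)=\prod_{u=1}^H\Big(1+\sum_{i\in S}b_iZ_u^i\Big).
$$
Since $m_i\le\mu_a^i$, condition (1) gives $\mathbb E[Z_u^i\mid\mathcal F_{u-1}]\le0$. The factors are nonnegative, so $\mathbb E[W_S(b)]\le1$.

The true seasons form a calendar for $(\hat\rho_a^i)_{i\in S}$, so Lemma 1 gives $e^{G(b)}\le W_S(b)$. At most $\sum_{i\in S}N_a^i$ of the vectors $(Z_u^i)_{i\in S}$ are nonzero. Lemma 9(a) then yields
$$
\exp\hat{\mathcal J}_a(\mu)\le\sum_S\int W_S\,d\pi_S ,
$$
where the empty set contributes 1. Take expectations. ∎

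**Proof of Theorem 5.** Put $D=\mathcal K_{\inf}(\nu_a,\mu_1)$ and $\varepsilon=(\ln\ln T/\ln T)^{1/5}$, with $T$ large. Constants $C$ do not depend on $T$ or on the source process. Let $\hat\nu_{k,s}$ be the empirical law of the first $s$ target rewards of arm $k$, and let $a_t$ be the arm pulled in round $t$. Then
$$
N_a(T)\le1+\sum_{t=K+1}^T\mathbf 1\big(U_1(t)\le\mu_1-2\varepsilon\big)+\sum_{t=K+1}^T\mathbf 1\big(a_t=a,\ U_a(t)>\mu_1-2\varepsilon\big).
$$

*First sum.* Let $\xi=\hat{\mathcal J}_1(\mu_1)$. If $U_1(t)\le\mu_1-2\varepsilon$, then the constraint in (3) fails at $\mu_1-\varepsilon$. Hence $s\,\mathcal K_{\inf}(\hat\nu_{1,s},\mu_1-\varepsilon)>\delta_t-\xi$ for some $s\ge1$.

When $\xi<\delta_t$, this forces the mean of $\hat\nu_{1,s}$ below $\mu_1-\varepsilon$, and Lemma 8(c) gives
$$
\mathcal K_{\inf}(\hat\nu_{1,s},\mu_1)>\frac{\delta_t-\xi}{s}+2\varepsilon^2 .
$$
Target rewards are independent of $\xi$. By Lemma 8(a) and a union bound over $s$, the conditional probability given $\xi$ is at most $C\varepsilon^{-4}e^{\xi-\delta_t}$. This bound is trivial when $\xi\ge\delta_t$. By Theorem 4, the first sum has expectation at most $C\varepsilon^{-4}\ln\ln T$.

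*Second sum.* Let $\hat J=\hat{\mathcal J}_a(\mu_1-2\varepsilon)$. Each round counted in this sum has a different value of $s=N_a(t-1)$, and that value satisfies
$$
s\,\mathcal K_{\inf}(\hat\nu_{a,s},\mu_1-2\varepsilon)\le\delta_T-\hat J .
$$
By Lemma 8(b), the expected number of $s$ with $\mathcal K_{\inf}(\hat\nu_{a,s},\mu_1)\le D-\varepsilon$ is at most $C\varepsilon^{-2}$. For the other $s$, Lemma 8(c) gives $s\le(\delta_T-\hat J)_+/(D-C\varepsilon)$. Since $\hat J\ge0$, the second sum has expectation at most
$$
\frac{\mathbb E[(\delta_T-\hat J)_+]}{D}+C\varepsilon\ln T+C\varepsilon^{-2}. \tag{6}
$$

*The source term.* If $\mathcal S_a$ is empty, it suffices to use $\hat J\ge0$. Otherwise put $J=\mathcal J_a(\mathbf N_a)$ and $n=\sum_{i\in\mathcal S_a}N_a^i$. By (2), $n\le CJ$.

Let $\hat F_k^i$ be the empirical distribution function of the first $k$ terms of the sequence in Lemma 10, and let $F^i$ be that of $\nu_a^i$. Define
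$$
R_i=\sup_{k\ge1}\big(k\|\hat F_k^i-F^i\|_\infty-\varepsilon^2k\big)_+ ,
$$
so that $d(\hat\rho_a^i,N_a^i\nu_a^i)\le\varepsilon^2N_a^i+R_i$. The inequality $\mathbb P(\|\hat F_k^i-F^i\|_\infty>y)\le2e^{-2ky^2}$ (Massart, 1990) gives
$$
\mathbb P(R_i>r)\le\sum_{k\ge1}2e^{-2(r+\varepsilon^2k)^2/k}\le\varepsilon^{-4}e^{-4\varepsilon^2r}.
$$
Hence $\mathbb E[R_i]\le C\varepsilon^{-3}$.

Choose $S=\mathcal S_a$ in the definition of $\hat J$. Apply (4), then (5) with $\eta=\varepsilon$, and use $\ln(1+n)\le\varepsilon n+\ln(1/\varepsilon)$. This gives
$$
\hat J\ge(1-C\varepsilon)J-\Xi,\qquad\Xi:=C\varepsilon^{-1}\sum_{i\in\mathcal S_a}R_i+M\ln(1/\varepsilon),\qquad\mathbb E[\Xi]\le C\varepsilon^{-4}.
$$
Therefore
$$
(\delta_T-\hat J)_+\le(\ln T-J)_++C\varepsilon\ln T+\ln\ln T+\Xi .
$$
Insert this in (6). The total remainder is $O(\varepsilon\ln T+\varepsilon^{-4}\ln\ln T)$, which is the stated order. ∎

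## Appendix C. Proof of Theorem 7

**Part (i).** Replacing $n$ by $\max(n,I)$, we may assume $n\ge I$. Let $f(y)=y-\ln(1+y)$. We find one pair of weight functions that controls all sources at once.

*One source.* Let $\beta_i$ be the optimal bet on source $i$ alone, and define
$$
\psi_i^\pm=\frac{\beta_iq_i^\pm}{1\pm\beta_iq_i^\pm},\qquad\kappa_i=\int\psi_i^+-\int\psi_i^- .
$$
The inverse returns of this bet are $1-\psi_i^+$ and $1+\psi_i^-$. Lemma 9(b) therefore gives $\kappa_i\ge0$ and
$$
\int(q_i^+-q_i^-)\le\kappa_i+\int\psi_i^+q_i^++\int\psi_i^-q_i^- . \tag{7}
$$
Expanding $f$ gives
$$
\kappa_i+\int f(-\psi_i^+)+\int f(\psi_i^-)=n_i\mathcal K_{\inf}(\nu^i,m_i)\le I .
$$

We have $\psi_i^+\le m_i$ and $f(-y)\ge y^2/2$ on $[0,1)$. For $y\ge0$ we also have $y\le f(y)+\sqrt{2f(y)}$, which is $e^w\ge1+w+w^2/2$ at $w=\ln(1+y)$. By Cauchy–Schwarz, for all $t$,
$$
\int_0^t\psi_i^+\le\min\big(\bar mt,\sqrt{2It}\big),\qquad\kappa_i+\int_0^t\psi_i^-\le I+\sqrt{2It}. \tag{8}
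$$

*Common majorants.* Put $t_1=2I/\bar m^2$. On $(0,n]$, define
$$
\psi^-(s)=\sqrt{\frac I{2s}},\qquad\psi^+(s)=\bar m\,\mathbf 1(s\le t_1)+\sqrt{\frac I{2s}}\,\mathbf 1(s>t_1),
$$
and let both vanish beyond $n$. For $t\le n$, the right-hand sides of (8) equal $\int_0^t\psi^+$ and $I+\int_0^t\psi^-$.

The functions $q_i^\pm$ are nonincreasing and vanish beyond $n$, and $q_i^-\le1$. Write each as an integral of the indicators of its level sets, which are intervals starting at zero. Then (8) gives
$$
\int\psi_i^+q_i^+\le\int\psi^+q_i^+,\qquad\kappa_i+\int\psi_i^-q_i^-\le I+\int\psi^-q_i^- .
$$
Together with (7), this shows that for every $i$,
$$
\int\big[(1-\psi^+)q_i^+-(1+\psi^-)q_i^-\big]\le I .
$$

*Conclusion.* For $y>-1$ and $w\ge-1$, we have $\ln(1+w)\le(1+y)w+f(y)$. Apply this to the two logarithms in $G$, with $y=-\psi^+$ and $y=\psi^-$ respectively. Since $\sum_ib_i\le1$,
$$
G(b)\le I+\int f(\psi^-)+\int f(-\psi^+).
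$$
Using $f(y)\le\min(y,y^2/2)$ for $y\ge0$, and splitting at $s=I$,
$$
\int f(\psi^-)\le\sqrt2\,I+\frac I4\ln\frac nI .
$$
The integral of $f(-\psi^+)$ over $(0,t_1]$ is at most
$$
\frac{2I\,f(-\bar m)}{\bar m^2}\le I\Big(1+2\ln\frac1{1-\bar m}\Big).
$$
For $s>t_1\ge2I$, we have $\psi^+\le1/2$, and $f(-y)\le y^2/2+2y^3/3$ on $[0,1/2]$. This range contributes at most $\frac I4\ln\frac nI+\frac I3$. Summing the terms proves (i), because $2+\sqrt2+\frac13<4$.

**Part (ii).** By homogeneity, take $n=1$. With $m_i=1/2$, scores range over $[-1,1]$. Fix $r>1$ and let $\theta\to0$. Put
$$
t_j=\theta^2\ln^2(1/\theta)\,r^j .
$$
Let $k$ be the largest index with $t_k\le1/\ln(1/\theta)$, and put $\ell=k\ln r$. Then $\ell\sim\ln(1/\theta^2)$. Uniformly in $0\le j\le k$, both $t_j$ and $\theta/\sqrt{t_j}$ tend to zero.

For $0\le j<k$ and $\sigma=\pm1$, source $(j,\sigma)$ has score $\sigma$ with probability $t_j$. Otherwise its score is
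$$
-\sigma\,\frac{t_j-\sigma\theta\sqrt{t_j}}{1-t_j}.
$$
For small $\theta$, this second value has sign $-\sigma$ and modulus at most $2t_j$. The mean score is $\theta\sqrt{t_j}>0$.

The law on the same two points with mean score zero gives $\sigma$ the probability $t_j-(1+o(1))\sigma\theta\sqrt{t_j}$. The divergence from the source law to this law is $(1+o(1))\theta^2/2$, uniformly in $j$. Hence $I\le(1+o(1))\theta^2/2$, and
$$
I\ln(1/I)\le(1+o(1))\,\theta^2\ell/2. \tag{9}
$$

Take $b_{j,\sigma}=\frac\theta2(1-r^{-1/2})\,t_j^{-1/2}$. These weights sum to at most $\theta/\sqrt{t_0}=o(1)$. For $Q^\pm=\sum b_{j,\sigma}q_{j,\sigma}^\pm$, summing geometric series gives
$$
\int(Q^+-Q^-)=\theta^2\ell\,\frac{1-r^{-1/2}}{\ln r},\qquad
Q^\pm(s)\le\frac{\theta\,\mathbf 1(s<t_k)}{2\sqrt{\max(s,t_0)}}+\theta\,\mathbf 1(s<1).
$$
Thus $\sup Q^\pm=o(1)$, and
$$
\int(Q^\pm)^2\le\Big(\frac\theta2\sqrt{1+\ell}+\theta\Big)^2=(1+o(1))\frac{\theta^2\ell}4 .
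$$
Expanding the logarithms to second order,
$$
\mathcal J\ge\theta^2\ell\Big(\frac{1-r^{-1/2}}{\ln r}-\frac14-o(1)\Big).
$$
The fraction tends to $1/2$ as $r\downarrow1$, and comparison with (9) proves (ii). These laws occur in a bandit instance with $\mu_1=0.8$, $\mu_a=0.5$ and $L_a^i=0.3$. ∎

## Appendix D. Proof of Proposition 3

Fix a small $\eta>0$. Let $\mu_1=0.8$, let $\nu_2$ be the point mass at $\mu_2=0.8-\eta$, and let all discrepancy bounds equal $0.3$. The sources have $\nu_2^i=\nu_2$ and never pull arm 2. They all pull arm 1 in the same $n$ seasons, and all record the same Bernoulli$(\frac12+\eta)$ reward.

Choose the smallest $n$ such that
$$
Mn\ln\frac1{1/2+2\eta}>\delta_T .
$$
With probability $(\frac12-\eta)^n$, all records are zero. On this event, $\Phi_1(\mu_2-\eta)=Mn\,\mathcal K_{\inf}(\delta_0,\frac12-2\eta)>\delta_T$. Therefore $U_1(t)\le\mu_2-\eta<U_2(t)$ for all $2<t\le T$. It follows that
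$$
R_T\ge\eta(T-2)\big(\tfrac12-\eta\big)^n=T^{1-c(\eta)/M-o(1)},\qquad c(\eta)=\frac{\ln(1/2-\eta)}{\ln(1/2+2\eta)} .
$$
Finally, $c(\eta)\to1$ as $\eta\to0$. ∎

## Appendix E. Proof of Theorem 2

Write $S=\mathcal S_a$, $\nu^i=\nu_a^i$, $m_i=\mu_1-L_a^i$ and $D=\mathcal K_{\inf}(\nu_a,\mu_1)$. Put
$$
\Lambda=\max_{i\in S}\frac1{\mathcal K_{\inf}(\nu^i,m_i)},\qquad h=2M\Lambda+1 .
$$
If $S$ is empty, take $\Lambda=0$. The sources then need no modification, and only Section E.3 is needed.

Fix $\varepsilon\in(0,1/2)$. Let $\mathcal B$ be a partition given by regularity with parameter $\varepsilon(1-\mu_1)/2$. We only consider pairs $(i,B)\in S\times\mathcal B$ with $\nu^i(B)>0$. Let $\mathbf c$ be the vector that counts, for each such pair, the relevant rewards of source $i$ in cell $B$. It is a function of the learner's data.

### E.1 A confusing calendar

A *type* is an element of $\Omega=(\mathcal B\cup\{\star,\varnothing\})^S$, and it describes one season:

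- With symbol $B$, source $i$ pulls $a$ and draws its reward from $\nu^i(\cdot\mid B)$.
- With symbol $\star$, it pulls $a$ and receives 1.
- With symbol $\varnothing$, it rests.

**Lemma 12.** *For every $x\in[0,\Lambda]^S$, there are a law $\tilde\gamma$ on $\Omega$, a number $\zeta\in(0,\min_iL_a^i)$ and an open neighbourhood $V$ of $(x_i\nu^i(B))_{i,B}$ with the following properties.*

*(a) Under $\tilde\gamma$, the reward of source $i$, given that it pulls, has a law $\tilde\nu^i$ with mean $m_i+\zeta$.*

*(b) Draw $H_1=\lceil h\ln T\rceil$ independent types from $\tilde\gamma$. For large $T$ and every count vector $c$ with $c/\ln T\in V$, the probability that no $\star$ occurs and that the symbols have cell counts $c$ is at least $T^{-\mathcal J_a(x)-3h\varepsilon}$.*

*Proof.* *Tilting.* Let $h\gamma_0$ be the sorted calendar of $(x_i\nu^i)_i$ with mass $h$. Let $b$ maximize $G$, write $z_i$ for the score of source $i$, and put $W=1+\sum_ib_iz_i$. Give $\star$ the score $-1$. By Lemma 9(b),
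$$
\tilde\gamma_0=\frac1W\,\gamma_0+\Big(1-\int\frac{d\gamma_0}W\Big)\delta_{(\star,\dots,\star)}
$$
is a probability measure, and $\int z_i\,d\tilde\gamma_0\le0$ for all $i$. Moreover,
$$
\mathrm{KL}(\gamma_0,\tilde\gamma_0)=\int\ln W\,d\gamma_0=\mathcal J_a(x)/h .
$$

*Discretizing.* Replace rewards by their cells, which gives laws $\gamma_1,\tilde\gamma_1$ on $\Omega$. The divergence does not increase. Give cell $B$ the mean score under $\nu^i(\cdot\mid B)$. The choice of mesh ensures $\int z_i\,d\tilde\gamma_1\le\varepsilon/2$.

*Perturbing.* Call a type *simple* if it contains no $\star$ and at most one source pulls. Let $\upsilon$ be uniform on the simple types, and put $\varepsilon'=(1-\mu_1)/5$. Define
$$
\tilde\gamma_2=(1-\varepsilon)\tilde\gamma_1+\varepsilon(1-\varepsilon')\delta_{(\star,\dots,\star)}+\varepsilon\varepsilon'\upsilon .
$$
Scores are at most $1/(1-\mu_1)$, so $\int z_i\,d\tilde\gamma_2\le-\varepsilon/10$. Every source therefore has a conditional mean reward strictly above $m_i$. Also $\mathrm{KL}(\gamma_1,\tilde\gamma_2)\le\mathcal J_a(x)/h+2\varepsilon$.

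*Adjusting the means.* Choose $\zeta>0$ smaller than all these excesses and all $L_a^i$. Consider the kernel that, independently for each pulling source $i$ and with probability $\theta_i$, replaces its symbol by the cell of a fresh draw from $\nu^i$. Since $\mu_a^i<m_i$, some $\theta_i\in(0,1)$ brings the conditional mean under $\tilde\gamma_2$ to exactly $m_i+\zeta$.

Let $\gamma,\tilde\gamma$ be the images of $\gamma_1,\tilde\gamma_2$ under this kernel. Then (a) holds, and $\tilde\gamma$ charges every simple type. The law $\gamma$ does not charge $\star$. The kernel preserves the marginals of $\gamma_1$ and does not increase the divergence, so
$$
\gamma(\omega_i=B)=x_i\nu^i(B)/h,\qquad\mathrm{KL}(\gamma,\tilde\gamma)\le\mathcal J_a(x)/h+2\varepsilon .
$$

*Counting.* Given $c$ and a small $\eta>0$, put $k(\omega)=\lfloor(1-\eta)H_1\gamma(\omega)\rfloor$ for each non-simple type $\omega$. Choose the counts of the one-source types so that the cell counts equal $c$. Fill the remaining seasons with the type in which all sources rest.

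For $V$ small relative to $\eta$ and $T$ large, all these counts are nonnegative. For the all-rest type this uses $h>\sum_ix_i$. The vector $k/H_1$ is supported in the support of $\tilde\gamma$, and it is arbitrarily close to $\gamma$ when $\eta$ and $V$ are small and $T$ is large.

The probability of observing the type counts $k$ is at least
$$
(H_1+1)^{-|\Omega|}\exp\big(-H_1\,\mathrm{KL}(k/H_1,\tilde\gamma)\big)
$$
(Cover and Thomas, 2006, Theorem 11.1.4). Continuity of $\mathrm{KL}(\cdot,\tilde\gamma)$ on the laws supported in the support of $\tilde\gamma$ gives (b). ∎

We shrink $V$ so that the coordinates of each of its points sum to at most $h$.

### E.2 Replaying the true policies

**Lemma 13.** *Replace $\nu_a^i$ by $\tilde\nu^i$ for $i\in S$, and keep all other source laws. For large $T$, there is a source process $\tilde{\mathbb P}$ for these laws such that, for every measurable set $E$ of data,*
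$$
\mathbb P(\mathrm{data}\in E,\ \mathbf c/\ln T\in V)\le T^{\mathcal J_a(x)+4h\varepsilon}\,\tilde{\mathbb P}(\mathrm{data}\in E).
$$

*Proof.* Condition (1) also holds for the natural filtration of the true process. Call the actions, the non-relevant rewards and the cells of the relevant rewards the *coarse outcome* of a season. Let $Q_u$ be its conditional law given the earlier seasons. On a null set of histories, redefine $Q_u$ so that all sources rest. We may then assume that, for every history, $Q_u$ satisfies (1) for the non-relevant rewards and charges only cells with $\nu^i(B)>0$.

Let $\mathbb P^\circ$ be the process with the same kernels $Q_u$, in which the relevant rewards are drawn independently from the laws $\nu^i(\cdot\mid B_i)$. By regularity, each season containing a relevant reward contributes a factor of at most $e^\varepsilon$ to $d\mathbb P/d\mathbb P^\circ$. Other seasons contribute 1. Thus
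$$
\frac{d\mathbb P}{d\mathbb P^\circ}\le T^{h\varepsilon}\quad\text{on }\{\mathbf c/\ln T\in V\}. \tag{10}
$$

The process $\tilde{\mathbb P}$ has two phases.

*Phase 1* consists of $H_1$ independent seasons with types drawn from $\tilde\gamma$. Sources outside $S$ rest. Condition (1) holds by Lemma 12(a).

For each pair $(i,B)$, stack the rewards drawn with that symbol. Extend the stack to an infinite sequence with fictitious independent draws from $\nu^i(\cdot\mid B)$. Given the symbols, the stacks are independent i.i.d. sequences whose laws do not depend on the symbols. Hence the stacks are independent of the symbols.

*Phase 2* simulates $\mathbb P^\circ$ for $H$ seasons. Each coarse outcome is drawn from $Q_u$, given the simulated history. Non-relevant pulls are really made and recorded. When the simulation calls for a relevant reward of source $i$ in cell $B$, that source rests, and the simulation reads the next entry of stack $(i,B)$.

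Include Phase 1, the stacks and the simulated history in the filtration. Condition (1) holds in Phase 2, because $Q_u$ satisfies it for the non-relevant rewards and no relevant pull is made.

The simulated history has law $\mathbb P^\circ$ and is independent of the Phase 1 symbols. Suppose that no $\star$ occurs, and that the Phase 1 cell counts equal the simulated cell counts. Then the recorded multisets are exactly the simulated multisets. Summing over count vectors and using Lemma 12(b),
$$
\tilde{\mathbb P}(\mathrm{data}\in E)\ge T^{-\mathcal J_a(x)-3h\varepsilon}\,\mathbb P^\circ(\mathrm{data}\in E,\ \mathbf c/\ln T\in V).
$$
Combine this with (10). ∎

### E.3 Change of measure on the target

Fix $x$, and let $V_x$ and $\zeta$ be given by Lemma 12. Mixing a near-minimizer in the definition of $D$ with $\nu_a$ gives a law $\tilde\nu_a$ with $\mathrm{KL}(\nu_a,\tilde\nu_a)\le D+\varepsilon$ and with mean $\tilde\mu_a>\mu_1$ arbitrarily close to $\mu_1$. We choose it so that $\tilde\mu_a<\mu_1+\zeta$, and $\tilde\mu_a<\mu_a^i+L_a^i$ for $i\notin S$. The latter is possible because the boundary case is excluded.

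The discrepancy bounds still hold. For $i\in S$, the difference $\tilde\mu_a-(m_i+\zeta)$ lies in $(L_a^i-\zeta,L_a^i)$. For $i\notin S$, we also have $\tilde\mu_a>\mu_a>\mu_a^i-L_a^i$. We thus obtain an instance, independent of $T$, in which $a$ is the unique optimal arm. Let $\tilde{\mathbb P}$ now denote the law of the whole experiment in this instance.

Put
$$
\ell_x=\frac{1-\mathcal J_a(x)-(4h+2)\varepsilon}{D+\varepsilon},
$$
and suppose $\ell_x>0$. Let $\lambda_s$ be the log-likelihood ratio of $\nu_a$ to $\tilde\nu_a$ on the first $s$ target rewards of arm $a$. By the strong law of large numbers, with $\mathbb P$-probability tending to one,
$$
\max_{s\le\ell_x\ln T}\lambda_s\le\big(\ell_x(D+\varepsilon)+\varepsilon\big)\ln T .
$$
Given the data, the learner follows the same rule in both instances. Changing the law of the target rewards and then applying Lemma 13 gives
$$
\mathbb P\big(\mathbf c/\ln T\in V_x,\ N_a(T)\le\ell_x\ln T\big)\le o(1)+T^{1-\varepsilon}\,\tilde{\mathbb P}\big(N_a(T)\le\ell_x\ln T\big)=o(1). \tag{11}
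$$
The last step holds because consistency and Markov's inequality, applied to $T-N_a(T)$, make the last probability $o(T^{\varepsilon-1})$.

It remains to handle the random sample sizes. By Lemma 11, each $x\in[0,\Lambda]^S$ has a neighbourhood $O_x$ on which $\mathcal J_a\ge\mathcal J_a(x)-\varepsilon$. Shrink it so that, for $x'\in O_x$, the vectors $(x_i'\nu^i(B))_{i,B}$ stay at a positive distance from the complement of $V_x$. Finitely many of these neighbourhoods cover $[0,\Lambda]^S$.

By Lemma 10 and the law of large numbers, the first $k$ samples of source $i$ have cell counts $k\nu^i(B)+o(\ln T)$ in probability, uniformly over $k\le\Lambda\ln T$. So, with probability tending to one, whenever $(N_a^i/\ln T)_{i\in S}$ lies in $[0,\Lambda]^S$ and in a set $O_x$ of the cover, we have $\mathbf c/\ln T\in V_x$. If instead $N_a^i>\Lambda\ln T$ for some $i\in S$, then $\mathcal J_a(\mathbf N_a)>\ln T$ by (2).

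Apply (11) to the finite cover and use the homogeneity of $\mathcal J_a$. With probability tending to one,
$$
N_a(T)\ge\frac{(\ln T-\mathcal J_a(\mathbf N_a))_+-(4h+3)\varepsilon\ln T}{D+\varepsilon}.
$$
The right-hand side is at most $\ln T/D$, so the exceptional event costs $o(\ln T)$ in expectation. Since $h$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ proves Theorem 2. ∎
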